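\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\inv}{\blacktriangleleft}

\title{The Price of Almost Common Knowledge\\ in Email Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the synchronous email model of Sietsma and Apt, a group acquires common
knowledge of a message only through an email shared by the whole group. We
ask how deep its mutual knowledge can become without such an email, using $N$
emails in $T$ rounds of forwarding and an unlimited supply of notes. Every
policy on senders and recipients that connects all agents and excludes shared
emails has a critical speed $\gamma$: depth $xT$ costs $O(T)$ emails if
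$x<\gamma$, and needs $2^{\Omega(T)}$ emails if $x>\gamma$. If a group of
$n\geq 3$ agents may use all non-shared emails without blind carbon copies
(BCC), then $\gamma=n/2$, although depth $(n-1)T$ is attainable. The optimal
depth is then $nT/2+\Theta(n\sqrt{T\ln N})$ for $(nT)^4\leq N\leq e^T$.
Allowing BCC raises this critical speed by more than $1/2$ and at most $3/2$.
So for a given number of rounds BCC can save exponentially many emails.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Sietsma and Apt \cite{SA13} gave an epistemic semantics to email exchanges
with forwards and blind carbon copies (BCC). They asked whether a community
can obtain common knowledge of a message by passing it on to ever more
people. Their main result says that it cannot, unless a single email quoting
the message is shared by the whole community.

Forwarding does produce \emph{almost common knowledge}, to use the term of
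\cite{Rub89}: everybody knows that everybody knows, and so on $k$ times, that
the message was sent. We call the largest such $k$ the \emph{depth}. The
impossibility result says that the depth is finite. We want to know how large
it can be.

Two resources matter. One is the number $N$ of emails. The other is the
largest number $T$ of successive forwards, which measures both the number of
rounds needed and the length of the longest quoted history. They interact
because a forward quotes just one earlier message. Threads can branch but
never merge, so each nested knowledge statement has to be established within
a single thread.

\begin{example}\label{exa:1}
Ada, Ben, Cleo and Dev never send an email on which all four are visible. Ada
sends a message to Ben and Cleo, and two threads start from it.
\begin{itemize}
\item Ada keeps forwarding the last email of the first thread, alternately to
Ben and Dev and to Ben and Cleo.
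\item Cleo keeps forwarding the last email of the second thread, alternately
to Dev and Ada and to Dev and Ben.
\end{itemize}
After $T$ rounds the depth is $2T$. How much can they gain by opening more
threads? Would BCC help?
\end{example}

We shall see that without BCC they can reach depth $3T$, but that already
depth $2.01\,T$ requires exponentially many emails. With BCC, six threads
suffice for depth $3T$.

\subsection{Contributions and plan of the paper}

Section~\ref{sec:prel} recalls the model, in which we take the set of notes to
be infinite. Section~\ref{sec:threads} describes the nested knowledge that a
thread creates.

In Section~\ref{sec:main} we state our Main Theorem. It applies to every
\emph{policy}, that is, list of permitted combinations of a sender,
recipients and BCC recipients, that connects all agents and permits no email
shared by the group. Such a policy has a \emph{critical speed} $\gamma$. The
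depth never exceeds $\gamma T+O(\sqrt{T\ln 2N})$, while for each
$\epsilon>0$ a bounded number of threads reaches depth $(\gamma-\epsilon)T$
for all large $T$. Section~\ref{sec:proof} contains the proof.

In Sections~\ref{sec:nobcc} and~\ref{sec:bcc} we compute or estimate $\gamma$
for a group of $n\geq3$ agents. In the last row below $v$ is a proper divisor
of $n$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
permitted emails & critical speed & depth if $N$ is unlimited\\ \hline
not shared, no BCC & $\gamma=\frac n2$ & $(n-1)T$\\
not shared & $\frac n2+\frac{n}{2(n-2)}\leq\gamma\leq\frac n2+\frac n{n-1}$
 & at least $(n-1)T$\\
at most $v$ visible agents &
 $\frac{2v}n\leq\gamma\leq\frac{2vn}{(n-v)(n-2)}$ & at least $vT$
\end{tabular}
\end{center}
For the first row we show that the optimal depth is
$nT/2+\Theta(n\sqrt{T\ln N})$ when $(nT)^4\leq N\leq e^T$, with absolute
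implied constants. So the error term in the general upper bound has the right
order. The first two rows yield an exponential separation between exchanges
with and without BCC. The exact critical speed in the second row remains open
for $n\geq4$.

\subsection{Related work}

The proof of the main result of \cite{SA13} removes the emails one by one, in
at most three indistinguishability steps each. It therefore bounds the depth
linearly in the number of emails, without regard to rounds. That paper also
separates BCC from ordinary messages by a formula expressing knowledge of
ignorance. Our separation concerns the cost of positive knowledge.

Nested knowledge was related to chains of messages in \cite{CM86}, and to
sets of words closed under subsequences in \cite{PK92}.
Lemma~\ref{lem:thread} is an email version of these ideas, and its `if' part
is essentially the analysis of epistemic information in \cite{SA13}. Optimal
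numbers of calls and of parallel steps for a given depth in gossiping are
obtained in \cite{CHMMR16}. There a call transfers everything the callers
know, and the protocols with the fewest steps use a number of calls linear in
the depth.

Without BCC our problem is close to that of shortest common supersequences,
studied for random words in \cite{JL95,MRRY20}. In \cite{MRRY20} it is shown
that, for a wide range of $R$, the shortest common supersequence of $R$
\emph{random} four-letter words of length $T$ without equal adjacent letters
has length $2T+\Theta(\sqrt{T\ln R})$ with high probability. We reuse their
domination argument, and their idea of traversing a cyclic order in both
directions. Our upper bounds, however, have to hold for \emph{all} sets of
threads. As a by-product, their upper bound extends to the worst case, up to
the constant in the second term (Corollary~\ref{cor:scs}).

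In outline the Main Theorem resembles the equivalence of randomization and
sublinear advice for a class of online problems \cite{Mik16}. As in that
literature, we use the minimax theorem and standard sampling arguments. An
online algorithm reacts to its input, whereas a thread is fixed in advance.
We handle this by one lemma on random restarts, applied once to words and
once to threads.

\section{Preliminaries}\label{sec:prel}

Apart from the notion of depth, this section follows \cite{SA13}.

\subsection{Messages and emails}

Fix a finite set $\Ag$ of agents and an infinite set of notes. A
\emph{message} is either $s(i,l,G)$, by which agent $i$ sends note $l$ to a
non-empty group $G$, or $f(i,l.m,G)$, by which $i$ forwards the message $m$
to $G$ and adds the note $l$. The \emph{visible agents} of such a message
$m'$ form the set $V(m'):=G\cup\{i\}$. A message \emph{quotes} $m$ if it
arises from $m$ by zero or more forwards.

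An \emph{email} $m_B$ consists of a message $m$ and a set $B$ of BCC
recipients disjoint from $V(m)$. Its \emph{header} is $(i,G,B)$, where $i$ is
the sender and $G$ the set of regular recipients. The agents in
$G\cup\{i\}\cup B$ are \emph{involved} in it. The email, or its header, is
\emph{shared} by a group $A$ if $A\subseteq G\cup\{i\}$ or
$A\subseteq\{i,j\}$ for some $j\in B$.

\subsection{Legal states}

A \emph{state} $s=(E,L)$ consists of a finite set $E$ of emails, at most one
per message, and a set $L_i$ of initial notes for each agent $i$. It is
\emph{legal} if $E$ has a strict partial ordering such that
\begin{enumerate}[L.1:]
\item each forward of a message $m$ by an agent $i$ is preceded by an email
$m_B$ in which $i$ is involved,
\item each email in which $i$ sends or adds a note $l\notin L_i$ is preceded
by an email that contains $l$ and has $i$ as a regular or BCC recipient.
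\end{enumerate}

\subsection{Epistemic language and its semantics}

For legal states we write $s\sim_i s'$ if in both of them agent $i$ has the
same initial notes, is involved in emails with the same messages, and has
used the same BCC sets in the emails he sent. The formula $m$ holds in
$(E,L)$ if $m_B\in E$ for some $B$, and $i\inv m$ holds if moreover $i$ is
involved in this email. The formula $K_i\varphi$ holds in $s$ if $\varphi$
holds in all legal $s'\sim_i s$. Mutual knowledge in a group $A$ is
$M_A\varphi:=\bigwedge_{i\in A}K_i\varphi$. Common knowledge $C_A\varphi$
holds iff $M_A^k\varphi$ holds for all $k$.

\begin{theorem}[{\cite[Main Theorem $(i)$]{SA13}}]\label{thm:sa}
A legal state satisfies $C_Am$ iff it contains an email that quotes $m$ and
is shared by $A$.
\end{theorem}

From now on $A$ is a fixed group of $n\geq2$ agents, and $g:=|\Ag|$. If
$s\models m$, the \emph{depth} of $m$ in $s$ is
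$\sup\{k\geq0\mid s\models M_A^km\}$. It is finite iff $s\not\models C_Am$.

\section{Epistemic contents of threads}\label{sec:threads}

A \emph{hop} is a triple $(i,V,j)$ with $i\in V\subseteq\Ag$ and $j\in\Ag$.
It stands for an email with sender $i$ and visible agents $V$, as held by
agent $j$. A sequence of hops $(i_1,V_1,j_1)\cdots(i_t,V_t,j_t)$
\emph{carries} a word $w\in\Ag^*$ if
\[
w\in V_1^*\{i_1,j_1\}^*\cdots V_t^*\{i_t,j_t\}^*.
\]
The empty sequence carries only the empty word $\varepsilon$. The sequence is
a \emph{route}, from $i_1$ to $j_t$, if $j_r=i_{r+1}$ for all $r<t$. For
sequences of hops $u,u'$ and words $w,w'$ we have:
\begin{enumerate}[P.1:]
\item if $u$ carries $w$, then every supersequence of $u$ carries every
subsequence of $w$,
\item if $u$ carries $w$ and $u'$ carries $w'$, then $uu'$ carries $ww'$,
\item if $uu'$ carries $ww'$, then $u$ carries $w$ or $u'$ carries $w'$.
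\end{enumerate}
The first two are immediate. For P.3 write $ww'=xx'$, where $u$ carries $x$
and $u'$ carries $x'$. Then $w$ is a prefix of $x$ or $w'$ is a suffix
of~$x'$.

The longest prefix of a word that a sequence of hops carries is found by
\emph{greedy reading}: the sets $V_1,\{i_1,j_1\},V_2,\ldots$ take turns, and
each reads as many further letters as it can. Indeed, by induction on the
number of sets, no other way of reading is ever ahead of this one.

A \emph{thread} is a sequence of messages $m_0,\ldots,m_t$, each a forward of
the preceding one. Let $i_r$ be the sender of $m_r$, and let $i_{t+1}$ be an
agent with $s\models i_{t+1}\inv m_t$. We then call
\[
(i_0,V(m_0),i_1)\,(i_1,V(m_1),i_2)\cdots(i_t,V(m_t),i_{t+1})
\]
a \emph{route of $m_0$ in $s$}. For $w=a_1\cdots a_k$ we abbreviate
$K_{a_k}\cdots K_{a_1}$ to $K_w$.

\begin{lemma}\label{lem:thread}
For a legal state $s$ we have $s\models K_wm$ iff some route of $m$ in $s$
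carries $w$.
\end{lemma}

\begin{proof}
$(\Leftarrow)$ Take a route as above, with $m_0=m$, and put
\[
\varphi_{2r}:=m_r,\quad X_{2r}:=V(m_r),\qquad
\varphi_{2r+1}:=i_{r+1}\inv m_r,\quad X_{2r+1}:=\{i_r,i_{r+1}\}.
\]
The implications $\varphi_{h+1}\to\varphi_h$ are valid, by the semantics and
L.1. For $a\in X_h$ the implication $\varphi_h\to K_a\varphi_h$ is valid, by
the definition of $\sim_a$.

We show by induction on $|w|$ that $\varphi_h\to K_wm$ is valid whenever
$w\in X_0^*\cdots X_h^*$. This is clear for $w=\varepsilon$. If $w=w'a$, then
for some $h'\leq h$ we have $a\in X_{h'}$ and $w'\in X_0^*\cdots X_{h'}^*$.
So $\varphi_h$ implies $K_a\varphi_{h'}$, and hence $K_aK_{w'}m$. It remains
to note that $s\models\varphi_{2t+1}$.

$(\Rightarrow)$ We use induction on $|w|$, for all legal states at once. For
$w=\varepsilon$ the thread consisting of $m$ alone provides a route. Let
$w=w'a$.

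Form a state $s'$ from $s$ as follows. Keep only those emails whose message
is quoted by an email in which $a$ is involved. From each kept email not sent
by $a$, delete every BCC recipient other than $a$ who did not send a kept
forward of it. Finally, give every agent other than $a$ all notes that occur
in the emails of $s$. With the inherited ordering, L.1 holds by construction.
Condition L.2 now concerns only $a$, who has lost no email. So $s'$ is legal
and $s\sim_a s'$.

By the induction hypothesis some route $u$ of $m$ in $s'$ carries $w'$. It is
also a route of $m$ in $s$. Let $(i,V,j)$ be its last hop and $m_t$ the last
message of its thread.

\emph{Case 1}. $a\in\{i,j\}$. Then $u$ carries $w'a$.

\emph{Case 2}. $j\in V$. Then $u$ still carries $w'$ if $j$ is replaced by
any other agent. Since $m_t$ was kept, we can continue the thread, by zero or
more steps, to an email in which $a$ is involved. The corresponding route
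ending in $a$ carries $w'a$.

\emph{Case 3}. $a\notin\{i,j\}$ and $j\notin V$. Then $j$ is a BCC recipient
who was not deleted, so he sent a kept forward of $m_t$. Continue the thread
through this forward to an email in which $a$ is involved. The corresponding
route ending in $a$ extends $u$ and carries $w'a$.
\end{proof}

Thus the depth of $m$ is at least $k$ iff each word of $A^k$ is carried by
some route of $m$. We then say that these routes \emph{cover} $A^k$.

\begin{example}\label{exa:2}
In Example~\ref{exa:1} abbreviate the agents to $a,b,c,d$. The emails of the
first thread omit in turn $d,c,d,c,\ldots$, and those of the second omit
$d,b,a,b,\ldots$. By greedy reading, a word is carried by no route iff it has
both of these sequences of length $T+1$ as subsequences. The shortest such
word has length $2T+1$, so the depth is $2T$.
\end{example}

\section{Almost common knowledge}\label{sec:main}

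A \emph{$(T,N)$-campaign} is a legal state $s$ with a message $m$ such that
$s\models m$, at most $N$ emails of $s$ quote $m$, and each of them arises
from $m$ by at most $T$ forwards. Its depth and its routes are those of $m$
in $s$. Throughout, $T$ and $N$ are positive integers.

A \emph{policy} is a set $\Pi$ of headers. A campaign \emph{follows} $\Pi$ if
all emails that quote $m$ have their header in $\Pi$. A policy restricts only
the actual exchange; the semantics stays as in Section~\ref{sec:prel}. We
call $\Pi$ \emph{admissible} if
\begin{itemize}
\item no header in $\Pi$ is shared by $A$, and
\item the directed graph on $\Ag$ that has an arc from $i$ to $j$ whenever
$j$ is involved in a header of $\Pi$ with sender $i$ is strongly connected.
\end{itemize}
Let $D_\Pi(T,N)$ be the largest depth of a $(T,N)$-campaign that
follows~$\Pi$.

\begin{theorem}[Main Theorem]
Let $\Pi$ be an admissible policy. There are constants $\gamma>0$ and $c>0$,
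depending only on $A$ and $\Pi$, such that for all $T$:
\begin{enumerate}[(i)]
\item $D_\Pi(T,N)\leq\gamma T+c\sqrt{T\ln 2N}$ for all $N$,
\item $D_\Pi(T,RT+1)\geq\gamma T-cT/\sqrt R$ for all integers $R$ with
$1\leq R\leq T$.
\end{enumerate}
\end{theorem}

In particular $D_\Pi(T,N)=\gamma T\pm O(\sqrt{T\ln N})$ whenever $N>T^2$. So
$\gamma$ is unique. We call it the \emph{critical speed} of $\Pi$ and denote
it by $\gamma(\Pi)$. At this speed the cost jumps from linear to at least
exponential.

\begin{corollary}
Let $\Pi$ be admissible, and consider campaigns that follow $\Pi$ and reach
depth at least $xT$ in $T$ rounds. If $x<\gamma$, then for all large $T$
there is one with at most $\lceil c^2/(\gamma-x)^2\rceil\,T+1$ emails. If
$x>\gamma$, then each of them has at least
$\frac12\exp((x-\gamma)^2T/c^2)$ emails.
\end{corollary}

For instance, suppose that each agent can send a bounded number of emails per
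round. However large this bound is, the depth cannot grow faster than
$\gamma$ per round in the long run. Without such a bound it can grow much
faster, as Sections~\ref{sec:nobcc} and~\ref{sec:bcc} show.

\section{Proof of the Main Theorem}\label{sec:proof}

We obtain $\gamma$ as the value of a game in which one player chooses a route
and the other a word. Each player has a random strategy that guarantees this
value in expectation. We then show that restarting such a strategy at random
moments makes its probability of failure exponentially small. For words this
gives $(i)$, and for routes it gives $(ii)$.

Fix an admissible policy $\Pi$. A \emph{$\Pi$-hop} is a hop
$(i,G\cup\{i\},j)$ such that $j$ is involved in some header $(i,G,B)\in\Pi$.
A \emph{$\Pi$-route} is a route made of $\Pi$-hops. By connectivity, from any
agent to any other there is a $\Pi$-route of fewer than $g$ hops. We fix one
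for each pair and call it a \emph{connector}.

\begin{lemma}\label{lem:basic}\mbox{}
\begin{enumerate}[(i)]
\item If a $(T,N)$-campaign follows $\Pi$ and has depth at least $k$, then
$A^k$ is covered by at most $nN$ $\Pi$-routes of length at most $T+1$. If
$\Pi$ permits no BCC, then $N$ routes suffice.
\item Let $(i,G,B)\in\Pi$, and let $u_1,\ldots,u_R$ be $\Pi$-routes of length
at most $T$, where $u_r$ starts at an agent $j_r$ involved in this header.
Then some $(T,RT+1)$-campaign that follows $\Pi$ has all
$(i,G\cup\{i\},j_r)\,u_r$ among its routes.
\item For each $k$ a single $\Pi$-route of length at most $g^2k$
covers~$A^k$.
\item A $\Pi$-route $u$ carries no prefix longer than $2n|u|$ of an infinite
word that lists $A$ periodically. Hence $D_\Pi(T,N)\leq4nT$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ By L.1 the routes of the campaign are $\Pi$-routes, and by
Lemma~\ref{lem:thread} they cover $A^k$. Each is determined by its last email
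$m'_B$ and its last agent $j$. If $j\notin A\cap B$, then the last factor
$\{i,j\}^*$ adds no word over $A$. So for each email it suffices to keep the
routes with $j\in A\cap B$, or any one route if $A\cap B=\emptyset$.

$(ii)$ Give all agents distinct notes $l_0,\ldots,l_R$. Send $s(i,l_0,G)_B$
and forward it along each $u_r$, always adding $l_r$ and using headers that
witness the hops of $u_r$. All these messages are distinct. Ordering them by
the number of forwards shows that the state is legal.

$(iii)$ Joining the members of $A$ cyclically by connectors gives a closed
route of length at most $g^2$ that covers $A^1$. Repeat it $k$ times and
use P.2.

$(iv)$ As no header is shared, for a $\Pi$-hop $(i,V,j)$ neither $V$ nor
$\{i,j\}$ contains $A$. So each of these sets reads fewer than $n$ letters.
The last claim follows by $(i)$, since $T+1\leq2T$.
\end{proof}

\subsection{The critical speed}

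We use the following standard form of the minimax theorem.

\begin{lemma}\label{lem:minimax}
Let $\Delta$ be a finite alphabet, $\Omega\subseteq\Delta^\omega$ a non-empty
closed set, and $\mathcal F$ a set of real functions on $\Omega$, each
depending on finitely many coordinates. Then either some random element $Y$
of $\Omega$ has $\Ex F(Y)\leq0$ for all $F\in\mathcal F$, or some finite
convex combination of members of $\mathcal F$ has a positive minimum
on~$\Omega$.
\end{lemma}

\begin{proof}
Suppose the first alternative fails. Then the open sets
$\{\nu\mid\int F\,d\nu>0\}$ cover the weakly compact space of probability
measures on $\Omega$, so finitely many of them do. The corresponding
functions depend on a common finite prefix. Consider the finite zero-sum game
in which the maximizer picks one of these functions and the minimizer picks
such a prefix of an element of $\Omega$. Every mixed strategy of the
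minimizer has a reply with positive payoff. So the game has a positive value,
and an optimal strategy of the maximizer gives the required combination.
\end{proof}

For a sequence of hops $u$ and $w\in A^\omega$, and dually for $x\in A^+$ and
an infinite sequence of hops $y$, define
\begin{align*}
p(u,w)&:=\sup\{k\geq0\mid u\text{ carries }w_1\cdots w_k\},\\
p^*(x,y)&:=\sup\{t\geq0\mid y_1\cdots y_t\text{ does not carry }x\}.
\end{align*}
Call $\alpha\geq0$ a \emph{speed limit} if there are a random word
$W\in A^\omega$ and a constant $\beta$ such that
$\Ex\,p(u,W)\leq\alpha|u|+\beta$ for all $\Pi$-routes $u$. Let $\gamma$ be
the infimum of all speed limits. Parts $(iii)$ and $(iv)$ of
Lemma~\ref{lem:basic} give $g^{-2}\leq\gamma\leq2n$.

\begin{lemma}\label{lem:dual}\mbox{}
\begin{enumerate}[(i)]
\item There is a random word $W\in A^\omega$ such that
$\Ex\,p(u,W)\leq\gamma(|u|+g)$ for all $\Pi$-routes $u$.
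\item There is a random infinite $\Pi$-route $Y$ such that
$\Ex\,p^*(x,Y)\leq|x|/\gamma$ for all $x\in A^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Apply Lemma~\ref{lem:minimax} to $A^\omega$ and the functions
\[
w\mapsto\min(p(u,w),H)-\gamma(|u|+g),
\]
where $u$ is a $\Pi$-route and $H\in\mathbb N$. The first alternative gives
the claim by monotone convergence. The second, after passing to the largest
$H$ used, gives a random $\Pi$-route $U$ with finitely many values and a
number $a>\gamma\,\Ex(|U|+g)$ such that
\[
\Ex\min(p(U,w),H)\geq a\quad\text{for all }w\in A^\omega.
\]

Join independent copies $U_1,\ldots,U_J$ of $U$ by connectors into a route
$U'$. Then $\Ex|U'|\leq J\,\Ex(|U|+g)$. Given $w$, let the copies take turns,
each reading as many further letters as it carries, but at most $H$. Given
the earlier copies, each reads at least $a$ letters in expectation. So
$\Ex\,p(U',w)\geq aJ$ by P.1 and P.2.

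Now let $\alpha$ be a speed limit, witnessed by $W$ and $\beta$. Taking $W$
independent of $U'$ we get $aJ\leq\alpha J\,\Ex(|U|+g)+\beta$ for all $J$.
So every speed limit is at least $a/\Ex(|U|+g)$. This number exceeds
$\gamma$, a contradiction.

$(ii)$ The infinite $\Pi$-routes, with arbitrary first agent, form a
non-empty closed set $\Omega$ that contains all suffixes of its members.
Apply Lemma~\ref{lem:minimax} to the functions
$y\mapsto\min(p^*(x,y),H)-|x|/\gamma$. Again the first alternative gives the
claim. The second gives a random word $X\in A^+$ with finitely many values, a
number $H$ and a number $a>\Ex|X|/\gamma$ such that
\[
\Ex\min(p^*(X,y),H)\geq a\quad\text{for all }y\in\Omega.
\]

Let $W:=X_1X_2\cdots$, where the $X_r$ are independent copies of $X$. Extend
a given $\Pi$-route $u$ to some $y\in\Omega$. Put $z_0:=0$ and
\[
z_r:=z_{r-1}+\min\bigl(p^*(X_r,\;y_{z_{r-1}+1}\,y_{z_{r-1}+2}\cdots),H\bigr).
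\]
The hops at positions $z_{r-1}+1,\ldots,z_r$ do not carry $X_r$. So by P.3
the first $z_r$ hops do not carry $X_1\cdots X_r$. Let $J$ be the least $r$
with $z_r\geq|u|$, or $\infty$ if there is none. The event $J\geq r$ depends
only on $X_1,\ldots,X_{r-1}$, so
\[
a\,\Ex J\leq\sum_{r\geq1}\Ex\bigl[(z_r-z_{r-1})\mathbf 1_{J\geq r}\bigr]
\leq|u|+H.
\]
Since $u$ does not carry $X_1\cdots X_J$, Wald's identity gives
\[
\Ex\,p(u,W)\leq\Ex J\cdot\Ex|X|\leq(|u|+H)\,\Ex|X|/a.
\]
So $\Ex|X|/a$ is a speed limit smaller than $\gamma$, a contradiction.
\end{proof}

\subsection{Random restarts}

Let $\Sigma$ and $\Delta$ be finite alphabets. We call a relation $\rhd$
between $\Sigma^*$ and $\Delta^*$ a \emph{race} if
\begin{enumerate}[R.1:]
\item $x\rhd yy'$ implies $xx'\rhd y$,
\item $xx'\rhd yy'$ implies $x\rhd y$ or $x'\rhd y'$,
\item $x\rhd\varepsilon$ holds for all $x\neq\varepsilon$, and
$\varepsilon\rhd y$ holds for no $y\neq\varepsilon$.
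\end{enumerate}
For $x\in\Sigma^+$ and $y\in\Delta^\omega$ put
$p_\rhd(x,y):=\sup\{k\mid x\rhd y_1\cdots y_k\}$. By P.1 and P.3 the relation
`carries' is a race, with $p_\rhd=p$. By P.1 and P.2 the relation `is not
carried by' is also a race, with $p_\rhd=p^*$.

Let $Y$ be a random element of $\Delta^\omega$ and $0<\delta<1$. A
\emph{block} consists of the first $\Lambda$ symbols of a copy of $Y$, where
$\Lambda$ is independent of this copy and
$\Pr[\Lambda=k]=\delta(1-\delta)^{k-1}$ for $k\geq1$. The
\emph{$\delta$-restart} of $Y$ is the concatenation of infinitely many
independent blocks.

\begin{lemma}\label{lem:restart}
Let $\rhd$ be a race, and let $\mathcal X\subseteq\Sigma^+$ contain all
non-empty prefixes and suffixes of its members. Suppose that $\kappa\geq1$,
$0\leq\alpha\leq\kappa$ and
\[
\Ex\,p_\rhd(x,Y)\leq\kappa+\alpha(|x|-1)\quad\text{for all }x\in\mathcal X.
\]
Let $0<\lambda\leq T$, $\eta:=\frac1{2\kappa}\sqrt{\lambda/T}$ and
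$\delta:=\eta/(1+\eta)$, and let $Z$ be the $\delta$-restart of $Y$. Then for
all $x\in\mathcal X$ with $|x|\leq T+1$
\[
\Pr\bigl[\,p_\rhd(x,Z)>\alpha T+4\kappa\sqrt{\lambda T}\,\bigr]<2e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Put $q:=1+\eta$ and $\theta:=\eta\kappa\leq\frac12$. Then
$\Pr[\Lambda>k]=q^{-k}$ and $\Pr[\Lambda=k]=\eta q^{-k}$. We estimate the
exponential moment with base $q$, because it cancels these probabilities. Fix
$H\in\mathbb N$ and put
\[
F_\ell:=\max\bigl\{\Ex\,q^{\min(p_\rhd(x,Z),H)}\bigm|
x\in\mathcal X,\ |x|\leq\ell\bigr\}.
\]
These numbers are finite and non-decreasing in $\ell$.

Take $x\in\mathcal X$ with $|x|=h\leq\ell$. Write $Z=Y_1\cdots Y_\Lambda Z'$,
where $Y$, $\Lambda$ and $Z'$ are independent and $Z'$ is distributed as $Z$.
Put $P_0:=0$ and $P_t:=p_\rhd(x_1\cdots x_t,Y)$ for $1\leq t\leq h$. These
numbers are almost surely finite, and non-decreasing by R.1. We condition on
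$Y$ and compute the contribution of each value of $\Lambda$ to the
expectation of $q^{\min(p_\rhd(x,Z),H)}$.

\emph{Case 1}. $\Lambda>P_h$. Then $p_\rhd(x,Z)=P_h$. These values together
contribute at most $q^{-P_h}q^{P_h}=1$.

\emph{Case 2}. $\Lambda=k$, where $P_{t-1}<k\leq P_t$. Then
$x_1\cdots x_{t-1}\rhd Y_1\cdots Y_k$ fails, so R.2 gives
\[
p_\rhd(x,Z)\leq k+p_\rhd(x_t\cdots x_h,Z').
\]
This value contributes at most
$\eta q^{-k}\cdot q^kF_{\ell-t+1}=\eta F_{\ell-t+1}$.

Summing, and averaging over $Y$, we obtain
\[
\Ex\,q^{\min(p_\rhd(x,Z),H)}\leq
1+\eta\sum_{t=1}^h(\Ex P_t-\Ex P_{t-1})\,F_{\ell-t+1}.
\]
In this sum every $\Ex P_t$ with $t\geq1$ has a non-negative coefficient,
since $F_{\ell-t+1}$ does not increase with $t$. So we may replace it by its
upper bound $\kappa+\alpha(t-1)$. This gives
\[
F_\ell\leq1+\theta F_\ell+\eta\alpha\sum_{t=1}^{\ell-1}F_t.
\]
With $\rho:=\eta\alpha/(1-\theta)$, induction on $\ell$ yields
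$F_\ell\leq(1+\rho)^{\ell-1}/(1-\theta)$. Letting $H\to\infty$ we get
$\Ex\,q^{p_\rhd(x,Z)}\leq2e^{\rho T}$ whenever $|x|\leq T+1$.

By Markov's inequality, $p_\rhd(x,Z)$ exceeds $(\rho T+\lambda)/\ln q$ with
probability less than $2e^{-\lambda}$. Finally, $\ln q\geq\eta/(1+\eta/2)$
and $\eta\leq\theta\leq\frac12$, so
\[
\frac{\rho T+\lambda}{\ln q}
\leq\Bigl(1+\frac\theta2\Bigr)
\Bigl(\frac{\alpha T}{1-\theta}+\frac\lambda\eta\Bigr)
\leq(1+3\theta)\alpha T+\frac{5\lambda}{4\eta}
\leq\alpha T+4\kappa\sqrt{\lambda T}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\kappa\geq1$ and $0\leq\alpha\leq\kappa$. Suppose that a random word
$W\in A^\omega$ satisfies $\Ex\,p(u,W)\leq\kappa+\alpha(|u|-1)$ for all
non-empty $\Pi$-routes $u$. If $R$ such routes of length at most $T+1$ cover
$A^k$ and $\ln2R\leq T$, then
\[
k\leq\alpha T+4\kappa\sqrt{T\ln2R}.
\]
\end{lemma}

\begin{proof}
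Apply Lemma~\ref{lem:restart} to the race `carries', with $\lambda=\ln2R$.
By the union bound there is a word $z\in A^\omega$ such that
$p(u,z)\leq\alpha T+4\kappa\sqrt{\lambda T}$ for all $R$ routes $u$. One of
them carries $z_1\cdots z_k$.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
Implied constants depend only on $A$ and $\Pi$.

$(i)$ If $\ln2nN\leq T$, use Lemmas~\ref{lem:basic}$(i)$,
\ref{lem:dual}$(i)$ and~\ref{lem:cover} with $\alpha=\gamma$ and
$\kappa=\max(1,\gamma(g+1))$. They give
$D_\Pi(T,N)\leq\gamma T+4\kappa\sqrt{T\ln2nN}$. Otherwise
Lemma~\ref{lem:basic}$(iv)$ gives $D_\Pi(T,N)\leq4n\sqrt{T\ln2nN}$. As
$\ln2nN\leq n\ln2N$, the claim follows.

$(ii)$ Let $k\geq1$ and $\lambda:=2+(k\ln n)/R$. We first show that
\begin{quote}
$(*)$ \ $A^k$ is covered by at most $R$ $\Pi$-routes of length at most
$k/\gamma+O(\sqrt{\lambda k})$.
\end{quote}
If $\lambda>k$ this follows from Lemma~\ref{lem:basic}$(iii)$. Otherwise
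apply Lemma~\ref{lem:restart} to the race `is not carried by' and the random
route $Y$ of Lemma~\ref{lem:dual}$(ii)$, with $k$ in place of $T$,
$\alpha=1/\gamma$ and $\kappa=\max(1,1/\gamma)$. A \emph{sample} consists of
the first
\[
t:=\bigl\lfloor k/\gamma+4\kappa\sqrt{\lambda k}\bigr\rfloor+1\leq6\kappa k
\]
hops of the restart $Z$. It fails to carry a given $x\in A^k$ with
probability less than $2e^{-\lambda}$.

A sample need not be a route, since consecutive blocks need not fit together.
The number $Q$ of blocks that end within it is binomial with parameters $t$
and $\delta$. Hence $\Ex\,e^Q\leq e^{2\delta t}$ and
$\Pr[Q>2\delta t+\lambda]\leq e^{-\lambda}$. Moreover
$\delta t\leq3\sqrt{\lambda k}$, so
$2\delta t+\lambda\leq7\sqrt{\lambda k}$.

Call a sample \emph{good for $x$} if it carries $x$ and has
$Q\leq7\sqrt{\lambda k}$. This fails with probability less than
$3e^{-\lambda}<n^{-k/R}$. Take $R$ independent samples. By the union bound,
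with positive probability each of the $n^k$ words has a good sample among
them. Fix such an outcome, discard the samples with $Q>7\sqrt{\lambda k}$,
and insert connectors between the blocks of the others. We obtain routes of
length at most $t+7g\sqrt{\lambda k}$, which cover $A^k$ by P.1. This
proves~$(*)$.

By prefixing one more connector we may assume that all routes in $(*)$ start
at the sender of a fixed header of $\Pi$. Now let
$k:=\lceil\gamma T-cT/\sqrt R\rceil$, where $c\geq1$. If $k\leq0$ there is
nothing to prove. Otherwise $1\leq k\leq\gamma T$, and $R\leq T$ implies
$\sqrt{\lambda k}=O(T/\sqrt R)$, with an implied constant independent of $c$.
So the routes have length at most
\[
T-\frac{(c-1)T}{\gamma\sqrt R}+O\Bigl(\frac T{\sqrt R}\Bigr),
\]
which is at most $T$ if $c$ is large enough. Lemmas~\ref{lem:basic}$(ii)$
and~\ref{lem:thread} then yield a $(T,RT+1)$-campaign of depth at least~$k$.
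\end{proof}

\section{Exchanges without BCC}\label{sec:nobcc}

In this section and the next we assume $n\geq3$. Let $\Pi_1$ consist of all
headers not shared by $A$, and let $\Pi_0$ consist of those among them that
have no BCC recipients. Both policies are admissible, as they permit every
email from one agent to one other agent. By Theorem~\ref{thm:sa}, a campaign
follows $\Pi_1$ iff it does not create common knowledge of its message in
$A$. We write $D_0$ and $D_1$ for $D_{\Pi_0}$ and $D_{\Pi_1}$.

\begin{theorem}\label{thm:nobcc}
Let $n\geq3$. Then $\gamma(\Pi_0)=n/2$. More precisely, for all $T$:
\begin{enumerate}[(i)]
\item $\max_N D_0(T,N)=(n-1)T$,
\item $D_0(T,N)\leq\frac n2T+2n\sqrt{T\ln2N}$ for all $N$,
\item $D_0(T,nT+1)\geq\frac n2T$,
\item $D_0(T,N)\geq\frac n2T+\frac n{54}\sqrt{T\ln N}$ if
$(nT)^4\leq N\leq e^T$.
\end{enumerate}
\end{theorem}

For the upper bounds, with and without BCC, we use an explicit random word.

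\begin{lemma}\label{lem:cyclic}
Let $W$ list $A$ periodically, in a uniformly random order, and let $u$ be a
route of length $t\geq1$. If $u$ is a $\Pi_0$-route, then
$\Ex\,p(u,W)\leq\frac n2t$. If $u$ is a $\Pi_1$-route, then
$\Ex\,p(u,W)\leq n+\bigl(\frac n2+\frac n{n-1}\bigr)(t-1)$.
\end{lemma}

\begin{proof}
Let the hops of $u$ be $(i_r,V_r,i_{r+1})$ for $1\leq r\leq t$. Choose
$o_r\in A\setminus V_r$ and enlarge $V_r$ to $\Ag\setminus\{o_r\}$. This can
only increase $p(u,W)$. Read $W$ greedily, and let $z_r$ be the position of
the first unread letter after the turn of $V_r$. That letter is $o_r$, and
$\Ex z_1=(n+1)/2$.

Let $d_r\in\{0,\ldots,n-1\}$ be the distance from $o_r$ to $o_{r+1}$ in the
cyclic order of $W$. It is $0$ if $o_r=o_{r+1}$, and is uniformly distributed
on $\{1,\ldots,n-1\}$ otherwise.

\emph{Case 1}. $i_{r+1}\neq o_r$. Since also $i_r\neq o_r$, the set
$\{i_r,i_{r+1}\}$ reads nothing. So $z_{r+1}-z_r=d_r$, which has expectation
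at most $n/2$.

\emph{Case 2}. $i_{r+1}=o_r$. Then $o_{r+1}\neq o_r$, because
$i_{r+1}\in V_{r+1}$. As $n\geq3$, the set $\{i_r,i_{r+1}\}$ reads at most
two letters. So $z_{r+1}-z_r=d_r$ if $d_r\geq2$, and
$z_{r+1}-z_r\leq d_r+n$ if $d_r=1$. The expectation is at most
$\frac n2+\frac n{n-1}$.

In a $\Pi_0$-route $i_{r+1}\in V_r$ for all $r\leq t$. So only Case 1 occurs
and $z_t-1$ letters are read. In general at most $z_t+1$ letters are read,
and $\Ex z_1+1\leq n$. Both claims follow by linearity of expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nobcc}]
Any two subsets of $A$ of size $n-1$ intersect. So for all
$o_0,\ldots,o_t\in A$ there is a $\Pi_0$-route with visible sets
$A\setminus\{o_0\},\ldots,A\setminus\{o_t\}$. We denote it by
$[o_0\cdots o_t]$. It carries exactly the words in
$(A\setminus\{o_0\})^*\cdots(A\setminus\{o_t\})^*$. In the constructions
below $o_0$ and the first sender are fixed. By Lemma~\ref{lem:basic}$(ii)$,
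any $R$ routes $[o_0\cdots o_T]$ then occur in one $(T,RT+1)$-campaign.

$(i)$ A word of length $(n-1)T$ splits into $T$ pieces, each of which misses
a letter. So the routes $[o_0\cdots o_T]$ together cover $A^{(n-1)T}$.
Conversely, given a campaign, list $A$ periodically, starting with an agent
who is not visible on its original message. For each route of the campaign we
can then take $z_1=1$ in the proof of Lemma~\ref{lem:cyclic}. As
$d_r\leq n-1$, the route reads at most $(n-1)T$ letters.

$(ii)$ If $\ln2N\leq T$, use Lemmas~\ref{lem:basic}$(i)$, \ref{lem:cover}
and~\ref{lem:cyclic} with $\alpha=\kappa=n/2$. Otherwise the claim follows
from~$(i)$.

$(iii)$ Identify $A$ with $\mathbb Z_n$. For each $a\in A$ take a route
$[o_0\cdots o_T]$ in which $o_1,\ldots,o_T$ alternate between $a$ and $a+1$,
and $o_1\neq o_0$. Consider a word of length $\lceil nT/2\rceil$. Its first
letter can be read by $A\setminus\{o_0\}$ or by $A\setminus\{o_1\}$. There
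are fewer than $nT/2$ other letters, and each lies in two of the $n$ pairs
$\{a,a+1\}$. So some pair contains at most $T-1$ of them. Read these other
letters along the route of that pair, starting at $A\setminus\{o_1\}$. Only a
letter of the pair can force a move, and then only to the next hop. So this
route carries the word.

Parts $(ii)$ and $(iii)$ and the Main Theorem give $\gamma(\Pi_0)=n/2$.

$(iv)$ We adapt the argument given for four letters in
\cite[Section 3]{MRRY20}. Choose each $o_r$, for $1\leq r\leq T$, uniformly
from $A\setminus\{o_{r-1}\}$. Extend a given finite word to an infinite one
in which every letter occurs infinitely often, and read it greedily. When the
turn of $A\setminus\{o_r\}$ starts, the first unread letter is $o_{r-1}$. The
$n-1$ choices of $o_r$ lead to distinct positive numbers of letters read in
this turn. Let $U_r$ be the rank of the actual number among them. Then
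$U_1,\ldots,U_T$ are independent and uniform on $\{1,\ldots,n-1\}$, and the
route reads at least $U_1+\cdots+U_T$ letters.

Put $b:=\lfloor\ln N/(2\ln11)\rfloor$. The assumptions imply $T\geq5$ and
$N>11^2$, so $\frac1{10}\ln N\leq b\leq T$. Divide $\{1,\ldots,T\}$ into $b$
groups, each of size at least $T/(2b)$. Let $S$ be the sum of $U_r-n/2$ over
one group. Each term is symmetric, has variance $n(n-2)/12\geq n^2/36$, and
has fourth moment at most three times its squared variance. Hence $S$ is
symmetric, $\Ex S^2\geq n^2T/(72b)$ and $\Ex S^4\leq3(\Ex S^2)^2$. The
Paley--Zygmund inequality gives $\Pr[S^2\geq\frac14\Ex S^2]\geq\frac3{16}$,
and so
\[
\Pr\Bigl[S\geq\tfrac n{17}\sqrt{T/b}\Bigr]\geq\tfrac3{32}>\tfrac1{11}.
\]

Let $k:=\lceil\frac n2T+\frac n{17}\sqrt{Tb}\,\rceil$. By independence of the
groups, $U_1+\cdots+U_T\geq k$ with probability at least $11^{-b}$. In
particular $k<nT$. Take $R:=11^b\,n(n-1)T$ independent random routes. A given
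word of $A^k$ is carried by none of them with probability at most
$e^{-n(n-1)T}<n^{-k}$. So some $R$ routes cover $A^k$. Finally,
$RT+1\leq11^b(nT)^2\leq N$ and $17\sqrt{10}<54$.
\end{proof}

The upper bound also has a purely combinatorial form.

\begin{corollary}\label{cor:scs}
Any $R$ words of length $T$ over $n\geq3$ letters, none of which has two
equal adjacent letters, have a common supersequence of length at most
$\frac n2T+2n\sqrt{T\ln2R}+1$.
\end{corollary}

\begin{proof}
For such a word $x$, greedy reading shows that the route $[x]$ fails to carry
$w$ iff $x$ is a subsequence of $w$. If $\ln2R\leq T$, apply
Lemmas~\ref{lem:cover} and~\ref{lem:cyclic} to the $R$ routes. Otherwise list
the alphabet $T$ times.
\end{proof}

\section{Analysis of BCC}\label{sec:bcc}

When a BCC recipient forwards an email, he reveals two successive layers of
knowledge: that of the visible agents, and that of the sender and himself.
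This raises the critical speed.

\begin{theorem}\label{thm:bcc}
Let $n\geq3$. For all $T$ and $N$:
\begin{enumerate}[(i)]
\item $D_1(T,N)\leq\bigl(\frac n2+\frac n{n-1}\bigr)T+4n\sqrt{T\ln2nN}$,
\item $D_1\bigl(T,\binom n2T+1\bigr)\geq
\bigl(\frac n2+\frac n{2(n-2)}\bigr)T$.
\end{enumerate}
Hence $\frac n2+\frac n{2(n-2)}\leq\gamma(\Pi_1)\leq\frac n2+\frac n{n-1}$.
In particular $\gamma(\Pi_1)=3$ when $n=3$.
\end{theorem}

\begin{proof}
$(i)$ If $\ln2nN\leq T$, use Lemmas~\ref{lem:basic}$(i)$, \ref{lem:cover}
and~\ref{lem:cyclic} with $\alpha=\frac n2+\frac n{n-1}$ and $\kappa=n$.
Otherwise use Lemma~\ref{lem:basic}$(iv)$.

$(ii)$ For distinct $a,b\in A$ the header $(a,A\setminus\{a,b\},\{b\})$
involves all of $A$ and is not shared by $A$. Send the original message with
one such header. For each pair $\{a,b\}$ start one thread, in which $a$ and
$b$ take turns to forward to the rest of $A$, with a BCC to each other. The
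$T$ forwards give the route
\[
(a,A\setminus\{b\},b)\,(b,A\setminus\{a\},a)\,(a,A\setminus\{b\},b)\cdots,
\]
each hop of which carries all words in $(A\setminus\{a,b\})^*\{a,b\}^*$.

An \emph{exit} from $\{a,b\}$ in a word is a letter of this pair directly
followed by a letter outside it. Cutting a word at its exits shows that the
route carries every word with fewer than $T$ exits from $\{a,b\}$. Two
adjacent letters form an exit from $n-2$ pairs if they are distinct, and from
none otherwise. So a word of length $k:=\lceil\binom n2T/(n-2)\rceil$ has in
total at most $(k-1)(n-2)<\binom n2T$ exits, and fewer than $T$ from some
pair. Thus the routes cover $A^k$, and
$\binom n2/(n-2)=\frac n2+\frac n{2(n-2)}$.

The bounds on $\gamma(\Pi_1)$ now follow from the Main Theorem.
\end{proof}

Part $(i)$ is a quantitative form of Theorem~\ref{thm:sa}. For $n\geq3$, if
the depth of an arbitrary $(T,N)$-campaign exceeds this bound, then one of
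the emails quoting its message is shared by $A$, and the message is common
knowledge. Part $(ii)$ shows what it costs to do without BCC.

\begin{corollary}\label{cor:sep}
Let $n\geq3$, and consider campaigns of $T$ rounds that reach depth at least
$\frac{n(n-1)}{2(n-2)}T$ without creating common knowledge in $A$. With BCC,
$\binom n2T+1$ emails suffice. Without BCC such campaigns exist iff $n\geq4$,
and each of them has at least $\frac12\exp\bigl(T/(16(n-2)^2)\bigr)$ emails.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:bcc}$(ii)$. The second follows from
Theorem~\ref{thm:nobcc}$(i)$, since $\frac{n(n-1)}{2(n-2)}\leq n-1$ iff
$n\geq4$. For the third, Theorem~\ref{thm:nobcc}$(ii)$ gives
$\frac n{2(n-2)}T\leq2n\sqrt{T\ln2N}$.
\end{proof}

\begin{example}
These results settle the questions of Example~\ref{exa:1}, where $n=4$.
Without BCC the largest possible depth is $3T$, and depth $(2+\epsilon)T$
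needs at least $\frac12\exp(\epsilon^2T/64)$ emails. So the two threads of
that example are asymptotically optimal among all BCC-free campaigns with
$2^{o(T)}$ emails, none of them shared by all four agents. With BCC, six
threads reach depth $3T$.
\end{example}

In a large community it is natural to limit the number of visible agents on
an email, while allowing any BCC list. The gap between the critical speed and
the attainable speed then grows linearly with $n$.

\begin{theorem}
Let $n\geq3$, let $v$ be a proper divisor of $n$, and let $\Pi$ consist of
all headers with at most $v$ visible agents. Then
$\max_ND_\Pi(T,N)\geq vT$ for all $T$, while
\[
\frac{2v}n\leq\gamma(\Pi)\leq\frac{2vn}{(n-v)(n-2)}.
\]
\end{theorem}

\begin{proof}
The policy is admissible, since $v<n$, $n\geq3$, and any agent can be reached
by a BCC. (For $v=1$ the sender addresses the email to himself.) For every
sender $i$ the $\Pi$-hop $(i,\{i,a_1,\ldots,a_{v-1}\},a_v)$ carries
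$a_1\cdots a_v$. So the $\Pi$-routes of length $T$ from a fixed agent cover
$A^{vT}$, and Lemma~\ref{lem:basic}$(ii)$ gives the first claim.

Put $b:=n/v$. Partition $A$ into sets $V_r$ of size $v$, for
$r\in\mathbb Z_b$, and choose $i_r\in V_r$. Consider the two routes from
$i_0$ that use the hops $(i_r,V_r,i_{r+1})$ and $(i_r,V_r,i_{r-1})$,
respectively. Let each read a word using only its visible sets. After every
letter both routes are at the same set $V_r$, so for each letter their
numbers of moves add up to $0$ or $b$. Hence one of them reads a word of
length $k$ with at most $bk/2$ moves. Sending the original message with a BCC
to $i_1$ and $i_{-1}$, we get $D_\Pi(T,2T+1)\geq\lfloor2T/b\rfloor$. The Main
Theorem gives $\gamma(\Pi)\geq2v/n$.

Finally, the first $t$ hops of a $\Pi$-route mention at most $tv+1$ agents.
So for a uniformly random letter $X\in A$ and every infinite $\Pi$-route $y$
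\[
\Ex\,p^*(X,y)\geq\sum_{t=1}^{b-1}\Bigl(1-\frac{tv+1}n\Bigr)
=\frac{(n-v)(n-2)}{2vn}.
\]
Averaging over the random route of Lemma~\ref{lem:dual}$(ii)$ shows that the
right-hand side is at most $1/\gamma(\Pi)$.
\end{proof}

\section{Conclusions and future work}

Forwarding without a shared email cannot create common knowledge, and we have
shown how well it can approximate it. Under every admissible policy, each
speed below a critical value is achieved by boundedly many threads, and each
speed above it requires exponentially many emails, if it is achievable at
all. When all non-shared emails are permitted in a group of at least three
agents, BCC strictly raises this value.

Several questions remain open:
\begin{itemize}
\item the exact value of $\gamma(\Pi_1)$ for $n\geq4$, where our bounds
differ by less than~$1/2$,
\item whether the error term in part $(i)$ of the Main Theorem has the right
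order for $\Pi_1$, as it has for $\Pi_0$,
\item how far a fixed number of BCC-free threads can exceed depth $nT/2$,
given that Theorem~\ref{thm:nobcc} and its proof bound the excess by
$O(n\sqrt T)$.
\end{itemize}

Our lower bounds rest on the fact that a forward quotes a single message. It
would be interesting to know how the critical speed changes in a system that
allows a limited number of emails to quote several messages at once.

\end{document}
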